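\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dB}{\overleftarrow{dB}}

\begin{document}

\begin{center}
{\large\bf Exact well-posedness criteria and Julia sets for forward-backward\\
doubly stochastic differential equations with jumps}
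\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $L^2$ well-posedness of fully coupled multi-dimensional forward-backward
doubly stochastic differential equations with Poisson jumps, without monotonicity
or contraction assumptions. Suppose that the noise coefficients are affine in the
martingale integrands and that the terminal condition is affine, with constant
deterministic slopes. All other terms may be random and Lipschitz. We prove that
the system is well posed on short intervals if and only if the terminal slope lies
in the basin of attraction of a stable fixed point of an explicit rational map.

For a prescribed horizon we obtain necessary and sufficient conditions in two cases:
constant-coefficient linear systems whose drifts involve only the states and whose
noise coefficients involve only the integrands, and whole Lipschitz balls of random
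nonlinear systems centred at a symmetric system of this kind.

The boundary of well-posedness can be fractal. In one explicit family the ill-posed
parameters are the nonzero points of the Mandelbrot set.
\end{abstract}

\section{Introduction}\label{sec1}

The solvability of coupled forward-backward stochastic differential equations
(FBSDEs) has been studied since the work of Antonelli \cite{Ant}. Peng and Wu
\cite{PW} and Yong \cite{Yong97} reached arbitrary horizons by continuation under
monotonicity conditions. Yong \cite{Yong99} analysed linear FBSDEs through Riccati
equations, and Ma, Wu, Zhang and Zhang \cite{MWZZ} unified much of the theory by
means of decoupling fields. For these equations the short-time obstruction is
algebraic: if the diffusion has constant slope $\sigma_Z$ in $Z$ and the terminal
condition has constant slope $H$, then $I-\sigma_ZH$ has to be invertible.

Pardoux and Peng \cite{PP} added a backward It\^o integral to backward equations
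and solved them under a contraction condition. Fully coupled forward-backward
doubly stochastic differential equations (FBDSDEs) are due to Peng and Shi
\cite{PS}. Zhu and Shi \cite{ZS} included Poisson jumps, assuming both monotonicity
and contraction, and Song and Wang \cite{SW} treated a mean-field version. These
existence theorems give sufficient conditions only.

Al-Hussein and Gherbal \cite{AG} studied optimal control of FBDSDEs with jumps.
They point out in \cite[Remark 3.3]{AG} that monotonicity serves only to solve the
state and adjoint equations. Their illustrative system \cite[Example 3.4]{AG} is in
fact neither monotone nor contractive. This raises the question of which FBDSDEs
with jumps are actually well posed. We address it for the equations
\begin{equation}\label{sys0}
\left\{
\begin{aligned}
dy_t&=b(t,\zeta_t)dt+\sigma(t,\zeta_t)dW_t
 +\textstyle\int_\Theta\varphi(t,\zeta_t,\rho)\tilde N(d\rho,dt)-z_t\dB_t,\\
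dY_t&=-f(t,\zeta_t)dt-g(t,\zeta_t)\dB_t+Z_tdW_t
 +\textstyle\int_\Theta k_t(\rho)\tilde N(d\rho,dt),\\
y_0&=x,\qquad Y_T=h(y_T),
\end{aligned}\right.
\end{equation}
where $\zeta=(y,Y,z,Z,k)$, all dimensions are arbitrary, and the jumps may have
infinite activity. Well-posedness will mean unique solvability for all
square-integrable additive data, with Lipschitz dependence on the data, uniformly in
the starting time.

The answer turns out to be dynamical. The slopes of $(\sigma,\varphi,g)$ in
$(z,Z,k)$ define a rational map $\Phi$, which has at most one stable fixed point.
When these slopes and the slope $H$ of $h$ are constant and deterministic,
\eqref{sys0} is well posed on short intervals exactly when $H$ is in the basin of
that point (Theorem~\ref{thm:local}). The same condition, imposed on the Jacobians,
is necessary for autonomous deterministic $C^1$ coefficients wherever
$\partial_k\varphi$ is compact. Theorem~\ref{thm:split} settles every horizon for
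constant-coefficient linear systems with no cross terms between states and
integrands. Theorem~\ref{thm:ball} does the same for Lipschitz balls of random
nonlinear systems around a symmetric system of that kind. Theorem~\ref{thm:julia}
shows that Julia sets occur as boundaries of well-posedness. In particular, no finite
system of polynomial inequalities in the coefficients can characterize
well-posedness (Example~\ref{ex:cantor}). We also find the exact jump intensity at
which the system of \cite[Example 3.4]{AG} ceases to be well posed.

We do not obtain an exact criterion for an individual fully nonlinear system, nor,
at a prescribed horizon, for an individual linear system with cross terms.

Several of our tools are classical. We write chaos expansions as functions of finite
sets of times, as in \cite{Meyer}. This leads to a uniform invertibility problem like
the one for finite sections of Toeplitz operators \cite{BS}. Decay is deduced from
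square summability by Datko's argument \cite{Datko}, and the passage from a spectral
gap to nonlinear equations is Dolph's \cite{Dolph}. Julia sets are known to arise as
spectra of self-similar operators; see \cite{BBM}.

Section~\ref{sec2} fixes the setting. Section~\ref{sec3} defines the map $\Phi$,
states the theorems and works out three examples. The proofs are in
Section~\ref{sec4}.

\section{Formulation of the problem and assumptions}\label{sec2}

On a complete probability space take Brownian motions $W$ in $\R^d$ and $B$ in
$\R^l$, and a compensated Poisson random measure $\tilde N$ on $\Theta\times[0,T]$
with intensity $\nu(d\rho)dt$, all independent. The measure $\nu$ is $\sigma$-finite,
possibly zero, and $L^2(\nu)$ is separable. Put
\[
K=\R^d\oplus L^2(\nu),\qquad L=\R^l,\qquad M=(W,\tilde N),\qquad
\cF_t=\cF^M_t\vee\cF^B_{t,T}.
\]
Here $\cF^M_t$ is generated by $M$ up to time $t$, and $\cF^B_{t,T}$ by the
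increments of $B$ on $[t,T]$; both are completed. We write $\cM^2$ for the jointly
measurable, $dt\otimes d\mathbb P$-square-integrable processes that are
$\cF_t$-measurable at almost every time $t$.

Except in the examples, $Z$ will stand for the pair $(Z,k)\in\R^m\otimes K$ and
$\sigma$ for the pair $(\sigma,\varphi)\in\R^n\otimes K$. The sum of the Brownian and
Poisson integrals is written $\int Z\,dM$. Thus $\zeta=(y,Y,z,Z)$, with $y,b\in\R^n$,
$Y,f\in\R^m$, $z\in\R^n\otimes L$ and $g\in\R^m\otimes L$. Every system in this paper
satisfies the following assumption.
\begin{itemize}
\item[(A)] The random maps $b,\sigma,f,g,h$ are jointly measurable. They are Lipschitz
in $\zeta$ (in $y$, for $h$), uniformly in $(t,\omega)$. For fixed arguments,
$b,\sigma,f,g$ belong to $\cM^2$ and $h$ belongs to $L^2(\cF_T)$.
\end{itemize}

For $0\le s<T$ let $\mathbb D_s$ be the Hilbert space of \emph{data}
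$w^0=(x,\xi,f^0,b^0,g^0,\sigma^0)$, where $x\in L^2(\cF_s;\R^n)$,
$\xi\in L^2(\cF_T;\R^m)$, and the other entries are in $\cM^2$ on $[s,T]$. Consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
y_t&=x+\int_s^t(b+b^0)du+\int_s^t(\sigma+\sigma^0)dM_u-\int_s^tz_u\dB_u,\\
Y_t&=h(y_T)+\xi+\int_t^T(f+f^0)du+\int_t^T(g+g^0)\dB_u-\int_t^TZ_udM_u,
\end{aligned}\right.
\end{equation}
with the coefficients evaluated at $(u,\zeta_u)$. A solution is a process
$\zeta\in\cM^2$ such that, for each $t\in[s,T]$, the pair $(y_t,Y_t)$ is
$\cF_t$-measurable and \eqref{sys} holds a.s. We record it as
$X=(Y_s,y_T,y,Y,z,Z)$, an element of the corresponding product $\mathbb X_s$ of
$L^2$ and $\cM^2$ spaces.

\begin{definition}
The system is \emph{well posed on $[s_0,T]$} if, for every $s\in[s_0,T)$ and
$w^0\in\mathbb D_s$, it has a unique solution $X$, and $w^0\mapsto X$ is Lipschitz
with a constant independent of $s$. It is \emph{locally well posed} if this holds for
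some $s_0<T$.
\end{definition}

We distinguish three classes of systems. In their description
$\sigma_z,\sigma_Z,g_z,g_Z$, $b_y,b_Y,f_y,f_Y$ and $H$ are constant deterministic
bounded linear operators.
\begin{itemize}
\item A \emph{split} system is one with
\begin{equation}\label{split}
\begin{aligned}
b&=b_yy+b_YY,&\quad \sigma&=\sigma_zz+\sigma_ZZ,\\
f&=f_yy+f_YY,&\quad g&=g_zz+g_ZZ,\qquad h(y)=Hy.
\end{aligned}
\end{equation}
\item A \emph{principal} system is a split system with $b=f=0$.
\item A system is \emph{semilinear} if $\sigma-\sigma_zz-\sigma_ZZ$ and
$g-g_zz-g_ZZ$ do not depend on $(z,Z)$, and $h(y)-Hy$ does not depend on $y$. These
remainders and the drifts $b,f$ are subject only to (A).
\end{itemize}
Every linear system with constant coefficients is semilinear.

\section{The Riccati map and the well-posedness criteria}\label{sec3}

Let $\LL$ be the $\ell^2$ space over the sequences in $\{1,\dots,l\}$ that are
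eventually equal to $1$. Concatenation identifies $L\otimes\LL$ with $\LL$. Set
$\cX=\R^n\otimes\LL$ and $\cY=\R^m\otimes\LL$. When $l=1$ these are just $\R^n$ and
$\R^m$. We tensor the operators in \eqref{split} with $I_\LL$, so that
\[
\sigma_z:\cX\to K\otimes\cX,\quad \sigma_Z:K\otimes\cY\to K\otimes\cX,\quad
g_Z:K\otimes\cY\to\cY,\quad g_z,H:\cX\to\cY .
\]
Any operator is understood to act as the identity on additional factors $K$ standing
on the left.

For a bounded operator $P:\cX\to\cY$ such that $I-\sigma_ZP$ is invertible, define
\begin{equation}\label{Phi}
\begin{gathered}
\Phi(P)=g_z+g_ZP(I-\sigma_ZP)^{-1}\sigma_z,\\
\alpha(P)=(I-\sigma_ZP)^{-1}\sigma_z,\qquad \beta(P)=g_Z(I-P\sigma_Z)^{-1}.
\end{gathered}
\end{equation}
Here $(I-P\sigma_Z)^{-1}=I+P(I-\sigma_ZP)^{-1}\sigma_Z$. We call $\Phi$ the
\emph{Riccati map}. The iterate $\Phi^r(H)$, when defined, is an
$ml^r\times nl^r$ matrix tensored with the identity. Along an orbit put
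$\alpha_0=I$, $\beta_0=I$ and
\begin{align*}
\alpha_r(P)&=\alpha(P)\,\alpha(\Phi P)\cdots\alpha(\Phi^{r-1}P):
 \ \cX\to K^{\otimes r}\otimes\cX,\\
\beta_r(P)&=\beta(\Phi^{r-1}P)\cdots\beta(\Phi P)\,\beta(P):
 \ K^{\otimes r}\otimes\cY\to\cY .
\end{align*}
A fixed point $P_*$ of $\Phi$ is called \emph{stable} if
$\|\alpha_r(P_*)\|+\|\beta_r(P_*)\|\to0$. For $l=1$ this says that the maps
$Q\mapsto\alpha(P_*)^*Q\alpha(P_*)$ and $Q\mapsto\beta(P_*)Q\beta(P_*)^*$ on
symmetric matrices have spectral radii below $1$. For $l=m=n=1$ it says that
$|\alpha(P_*)|<1$ and $|\beta(P_*)|<1$. The \emph{basin} is the possibly empty set
\[
\cB=\{P:\ \Phi^r(P)\text{ is defined for all $r$ and converges to a stable fixed
point}\}.
\]
Topological terms refer to the operator norm.

\begin{lemma}\label{lem:basin}
There is at most one stable fixed point. The set $\cB$ is open, and
$\|\alpha_r\|+\|\beta_r\|\to0$ uniformly on its compact subsets.
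\end{lemma}

Our first theorem shows that the basin governs local well-posedness.

\begin{theorem}\label{thm:local}
\emph{(i)} A semilinear system is locally well posed if and only if $H\in\cB$.

\emph{(ii)} A principal system with $H\in\cB$ is well posed on $[0,T]$ for every
$T$. If $H\notin\cB$, then for every $T$ existence or uniqueness fails on $[0,T]$ for
some data with $x=0$.

\emph{(iii)} Suppose that a locally well-posed system has deterministic,
time-independent $C^1$ coefficients. Form $\cB$ from the partial derivatives
$\sigma_z,\sigma_Z,g_z,g_Z$ at a point $\zeta^0$, and suppose that $\sigma_Z$ is
compact, as is automatic when $\dim L^2(\nu)<\infty$. Then $Dh(x^0)\in\cB$ for every
$x^0\in\R^n$.
\end{theorem}

On a prescribed interval the drift also matters. Let $\Psi_u$ be the local flow of
the Riccati differential equation
\[
\frac{dP}{du}=f_y+f_YP+Pb_y+Pb_YP .
\]
For $q\ge0$ and $\tau=(\tau_0,\dots,\tau_q)\in[0,\infty)^{q+1}$, write
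$|\tau|=\tau_0+\dots+\tau_q$ and
\begin{equation}\label{word}
\Pi_\tau=\Psi_{\tau_0}\circ\Phi\circ\Psi_{\tau_1}\circ\cdots\circ\Phi\circ
\Psi_{\tau_q}(H).
\end{equation}

\begin{theorem}\label{thm:split}
A split system is well posed on $[s_0,T]$ if and only if $\Pi_\tau$ is defined
whenever $|\tau|\le T-s_0$ and the closure of
$\cR=\{\Pi_\tau:\ q\ge0,\ |\tau|\le T-s_0\}$ is a compact subset of $\cB$.
\end{theorem}

We turn to nonlinear systems on a prescribed interval. Let $m=n$. Then
$(f,b,g,\sigma)$ and $\zeta=(y,Y,z,Z)$ lie in the same Hilbert space. A split system
is a pair $(S,H)$ with $(f,b,g,\sigma)=S\zeta$, where $S$ is block diagonal for the
splitting of $\zeta$ into $(y,Y)$ and $(z,Z)$.

\begin{theorem}\label{thm:ball}
Let $m=n$. Let $S$ and $\Gamma$ be bounded self-adjoint block diagonal operators, and
let $H$ and $\gamma$ be symmetric $n\times n$ matrices. The following are equivalent.
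\begin{itemize}
\item[\emph{(a)}] For all random $1$-Lipschitz maps $\psi(t,\cdot)$ and $\psi_T$ that
are measurable and integrable as in \emph{(A)}, the system with
\[
(f,b,g,\sigma)(t,\zeta)=S\zeta+\Gamma\psi(t,\Gamma\zeta),\qquad
h(y)=Hy+\gamma\psi_T(\gamma y)
\]
is well posed on $[0,T]$.
\item[\emph{(b)}] For each $\lambda\in[-1,1]$, the split system
$(S+\lambda\Gamma^2,H+\lambda\gamma^2)$ satisfies the condition of
Theorem~\ref{thm:split} with $s_0=0$.
\end{itemize}
\end{theorem}

For invertible $\Gamma$ and $\gamma$, the class in (a) contains every Hamiltonian
system $(f,b,g,\sigma)=\nabla_\zeta\mathcal H(t,\omega,\zeta)$,
$h=\nabla G(\omega,y)$ satisfying (A) with
$-\Gamma^2\le\nabla^2\mathcal H-S\le\Gamma^2$ and
$-\gamma^2\le\nabla^2G-H\le\gamma^2$. No convexity or concavity is required.

The last theorem shows how complicated the criterion can be. By a \emph{complex
scalar} system we mean one with $m=n=2$ and $d=l=1$ whose coefficients are complex
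linear under the identification $\R^2=\CC$.

\begin{theorem}\label{thm:julia}
Let $F$ be a rational function of degree $D\ge2$ with $F(0)\ne\infty$. Let
$c_*\in\CC$ satisfy $F(c_*)=c_*$ and $|F'(c_*)|<1$. There is a complex scalar
principal system, with $\nu$ the counting measure on $D-1$ points, which is well posed
for $h(y)=cy$ if and only if $F^r(c)\to c_*$ and $F^r(c)\neq\infty$ for all $r$.
\end{theorem}

Thus the well-posed slopes $c$ form, up to a countable set, the basin of attraction
of $c_*$. The boundary of such a basin is the Julia set of $F$
\cite[Corollary 4.12]{Milnor}.

\begin{remark}
(a) If $\sigma_z,g_z,g_Z$ vanish, then $\Phi=0$, and $H\in\cB$ reduces to the FBSDE
condition that $I-\sigma_ZH$ be invertible.

(b) The substitution
$(\sigma_z,\sigma_Z,g_z,g_Z,H)\mapsto(g_Z^*,\sigma_Z^*,g_z^*,\sigma_z^*,H^*)$
replaces $\Phi^r(H)$ by its adjoint and $(\alpha,\beta)$ by $(\beta^*,\alpha^*)$. It
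therefore preserves the condition $H\in\cB$. After a change of sign of the forward
unknowns, it is the substitution that produces the adjoint equations of \cite{AG}. For
semilinear control systems, the state and adjoint equations are thus locally well
posed under one and the same condition.

(c) Theorem~\ref{thm:ball} contains the strongly monotone case with $m=n$. Let
$J=\operatorname{diag}(-I,I,-I,I)$ and $h(y)=cy$ with $c\ge0$. Suppose that the
increments of $A=(f,b,g,\sigma)$ satisfy
$\langle J\delta A,\delta\zeta\rangle\le-\mu|\delta\zeta|^2$ with $\mu>0$. For large
$\kappa$ we have $|\delta A+\kappa J\delta\zeta|\le\kappa|\delta\zeta|$, so we may take
$S=-\kappa J$, $\Gamma=\sqrt\kappa I$, $\gamma=0$. In condition (b) one has
$\Phi\equiv\kappa(1+\lambda)$ and $\alpha=\beta=0$. All $\Pi_\tau$ are scalars in
$[0,c+2\kappa(1+T)]$, an interval contained in $\cB$.
\end{remark}

In the examples we use the notation of \eqref{sys0} and take $d=l=1$. In the first
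two, $\tilde N$ is a compensated Poisson process of rate one.

\begin{example}\label{ex:mandel}
For $a\in\CC\setminus\{0\}$ consider the complex scalar system
\[
\left\{
\begin{aligned}
dy_t&=(\tfrac12z_t-\tfrac a4k_t)dW_t+4Z_t\,d\tilde N_t-z_t\dB_t,\\
dY_t&=-\tfrac12k_t\dB_t+Z_tdW_t+k_t\,d\tilde N_t,\qquad Y_T=y_T/a .
\end{aligned}\right.
\]
Here $\det(I-c\sigma_Z)=1+ac^2$ and $\Phi(c)=c^2/(1+ac^2)$. The fixed point $0$ is
stable because $\|\alpha(0)\|=\|\beta(0)\|=\frac12$. In the coordinate $u=1/c$, the map
$\Phi$ is $u\mapsto u^2+a$, and the orbit starts at $u=a$. If this orbit meets $0$ it is
periodic. Hence $1/a\in\cB$ exactly when the orbit tends to infinity. By
Theorem~\ref{thm:local}, \emph{the system is ill posed if and only if $a$ belongs to
the Mandelbrot set.}
\end{example}

\begin{example}\label{ex:cantor}
The real scalar system
\[
\left\{
\begin{aligned}
dy_t&=(\tfrac12z_t+Z_t)dW_t+(\tfrac12z_t-k_t)d\tilde N_t-z_t\dB_t,\\
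dY_t&=-\tfrac12(Z_t+k_t)\dB_t+Z_tdW_t+k_t\,d\tilde N_t,\qquad Y_T=h(y_T)
\end{aligned}\right.
\]
has a self-adjoint $S$. Its Riccati map is $\Phi(c)=c/(2-2c^2)$, and $0$ is stable
because $|\alpha(0)|^2=|\beta(0)|^2=\frac12$. In the coordinate $u=1/c$ the map is
$u\mapsto2(u-1/u)$. It sends each of the two intervals $\pm[1/\sqrt2,\sqrt2]$ onto
$[-\sqrt2,\sqrt2]$ with derivative at least $3$, and every nonzero point outside these
intervals escapes to infinity. So the closed set $\Sigma=\R\setminus\cB$ is the union
of a Cantor set and the countably many $c$ whose orbit reaches a pole.

Apply Theorem~\ref{thm:ball} with $\Gamma=0$, $H=(c_1+c_2)/2$ and
$\gamma^2=(c_2-c_1)/2$. The system is well posed for every random $h$ with difference
quotients in $[c_1,c_2]$ if and only if $[c_1,c_2]\cap\Sigma=\emptyset$.

The set $\cB\subset\R$ has infinitely many components, so it is not semialgebraic. By
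the Tarski--Seidenberg theorem, no finite system of polynomial inequalities describes
it, even if auxiliary matrices of fixed size may be chosen freely.
\end{example}

\begin{example}
Regard the control terms in \cite[Example 3.4]{AG} as data. What remains is the real
scalar principal system with $\nu(\Theta)<\infty$, $\varphi=0$ and
\[
\sigma=-z+Z+\textstyle\int_\Theta k\,d\nu,\qquad
g=\frac32\big(z+Z+\int_\Theta k\,d\nu\big).
\]
From \eqref{Phi}, for $c\ne1$,
\[
\Phi(c)=3+\frac{3}{2(c-1)},\qquad|\alpha(c)|=\frac1{|c-1|},\qquad
|\beta(c)|=\frac{3\sqrt{1+\nu(\Theta)}}{2|c-1|}.
\]
The system displayed in \cite{AG} prescribes the terminal value of $Y$, so $H=0$. As
$\Phi$ is a contraction of $[3,\infty)$, the orbit $0,\frac32,6,\dots$ converges to
$2+\sqrt{5/2}$. At that point $|\alpha|<1$, and the requirement $|\beta|<1$ shows that
\emph{the system is well posed if and only if}
\[
\nu(\Theta)<\frac{5+4\sqrt{10}}9\approx1.96 .
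\]
With $h(y)=y$, which is also listed in that example, $\Phi(H)$ is undefined and the
system is never well posed.
\end{example}

\section{Proofs}\label{sec4}

We begin with the Riccati map. Since $P(I-\sigma_ZP)^{-1}=(I-P\sigma_Z)^{-1}P$, we
have $\Phi(P)-\Phi(P')=\beta(P)(P-P')\alpha(P')$. By iteration,
\begin{equation}\label{diff}
\Phi^r(P)-\Phi^r(P')=\beta_r(P)\,(P-P')\,\alpha_r(P').
\end{equation}
The definitions also give
\begin{equation}\label{cocycle}
\alpha_{j+r}(P)=\alpha_j(P)\alpha_r(\Phi^jP),\qquad
\beta_{j+r}(P)=\beta_r(\Phi^jP)\beta_j(P).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basin}]
Two stable fixed points coincide by \eqref{diff}. Let $P_*$ be one. By continuity,
there are $r$ and an open ball $O$ centred at $P_*$ on which $\Phi^r$ is defined,
$\|\alpha_r\|,\|\beta_r\|\le\frac12$, and $\alpha_j,\beta_j$ are bounded for
$j\le r$. By \eqref{diff}, $\|\Phi^rP-P_*\|\le\frac14\|P-P_*\|$ on $O$. Hence
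$O\subset\cB$, and by \eqref{cocycle} $\alpha_j$ and $\beta_j$ tend to zero uniformly
on $O$. Each point of $\cB$ has a neighbourhood that some $\Phi^j$ maps into $O$ and on
which $\alpha_j,\beta_j$ are bounded. So $\cB$ is open, and \eqref{cocycle} gives
locally uniform convergence on it.
\end{proof}

Next we pass to chaos kernels. Fix $s$ and let
$\Delta_q=\{s<t_1<\dots<t_q<T\}$, with $\Delta_0$ a single point. The Wiener--It\^o
chaos theorem (\cite{Ito}; see \cite[Chapter 18]{LP} for general Poisson measures)
gives a unitary identification
\[
L^2(\cF^M_T\vee\cF^B_{s,T})\cong L^2(\cF^M_s)\otimes
\bigoplus_{q\ge0}L^2\big(\Delta_q;(K\oplus L)^{\otimes q}\big).
\]
If $J_1<\dots<J_q$ are disjoint intervals and $e_i\in K\oplus L$, then
$\prod_i\int_{J_i}e_i\,d(M,B)$ has kernel
$1_{J_1\times\dots\times J_q}\,e_1\otimes\dots\otimes e_q$. We suppress the factor
$L^2(\cF^M_s)$, on which the operators expressed through kernels act trivially.

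For $\mathbf t\in\Delta_q$ put $t_0=s$, $t_{q+1}=T$ and
\[
I_j=(t_j,t_{j+1}),\qquad E_j=K^{\otimes j}\otimes L^{\otimes(q-j)},\qquad
0\le j\le q .
\]
The $E_j$ are mutually orthogonal subspaces of $(K\oplus L)^{\otimes q}$. A random
variable is $\cF_t$-measurable exactly when its kernel at almost every $\mathbf t$ lies
in $E_j$, where $j$ is determined by $t\in I_j$. Thus, for each $\mathbf t$, a process
among $y,Y,b,f$ becomes a function on $[s,T]$ whose values on $I_j$ lie in
$\R^n\otimes E_j$ or $\R^m\otimes E_j$.

For a stochastic integrand $v\in\{z,g,Z,\sigma\}$ we count the time variable as one of
the points. For $1\le j\le q$, let $v_j$ be the kernel of $v_{t_j}$ at the other $q-1$
points, with the factor $L$ or $K$ of its value space placed in slot $j$. Then
$z_j,g_j$ carry the space $E_{j-1}$, while $Z_j,\sigma_j$ carry $E_j$. By Fubini's
theorem,
\[
\E\int_s^T|v_t|^2dt=\sum_{q\ge1}\int_{\Delta_q}\sum_{j=1}^q|v_j|^2\,d\mathbf t ,
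\]
and every square-integrable family $(v_j)$ occurs. In this way $\mathbb D_s$ and
$\mathbb X_s$ become direct integrals over the configurations $\mathbf t$.

For $w=(x,\xi,f,b,g,\sigma)\in\mathbb D_s$ we also use the norm
\[
\|w\|_*^2=\E\Big[|x|^2+|\xi|^2+\int_s^T\big(|g|^2+|\sigma|^2
+(T-s)(|f|^2+|b|^2)\big)dt\Big].
\]

\begin{lemma}\label{lem:free}
With all coefficients zero and data $w=(x,\xi,f,b,g,\sigma)$, system \eqref{sys} has a
unique solution $X=\cG w$. If $\sigma_0=x$ and $g_{q+1}=\xi$, its kernels are
\begin{equation}\label{free}
\begin{gathered}
y(t)=\sigma_j+\int_{t_j}^tb,\qquad Y(t)=g_{j+1}+\int_t^{t_{j+1}}f\qquad(t\in I_j),\\
z_j=y(t_j-),\qquad Z_j=Y(t_j+).
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{freeest}
\sup_t\E(|y_t|^2+|Y_t|^2)+\E\int_s^T(|z|^2+|Z|^2)dt\le4\|w\|_*^2 .
\end{equation}
If $m=n$, then $\mathbb X_s=\mathbb D_s$ and $\cG$ is self-adjoint.
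\end{lemma}

\begin{proof}
The kernels of $\int_s^t\sigma\,dM$ and $\int_s^tz\dB$ are $\sum_{1\le j,\,t_j<t}\sigma_j$
and $\sum_{1\le j,\,t_j<t}z_j$. This is immediate for integrands $\eta\,1_{(u,u']}e$
with $\eta\in L^2(\cF^M_u\vee\cF^B_{u',T})$. Such integrands span a dense subspace, so it
holds in general by the It\^o isometry. For $t\in I_j$ the forward equation therefore
reads
\[
y(t)=\sum_{i=0}^j\sigma_i+\int_s^tb-\sum_{i=1}^jz_i .
\]
Its $E_j$-component is the formula for $y$. For $i<j$ its $E_i$-component is
$z_{i+1}=\sigma_i+\int_{I_i}b$. In the same way, the $E_j$-component of the backward
equation is the formula for $Y$, and for $i>j$ its $E_i$-component is
$Z_i=g_{i+1}+\int_{I_i}f$. So \eqref{free} is equivalent to the system. The
Cauchy--Schwarz inequality gives \eqref{freeest}.

For a second datum $w'$, integration by parts on $I_j$ gives
\[
\langle y(t_{j+1}-),g'_{j+1}\rangle+\int_{I_j}\langle y,f'\rangle
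=\langle\sigma_j,Y'(t_j+)\rangle+\int_{I_j}\langle b,Y'\rangle .
\]
Combine this with the same identity for $w$ and $w'$ interchanged, sum over $j$ and
integrate over $\mathbf t$. The result is
$\langle\cG w,w'\rangle=\langle w,\cG w'\rangle$.
\end{proof}

For a general system define $\cN:\mathbb X_s\to\mathbb D_s$ and
$\cT:\mathbb D_s\to\mathbb D_s$ by
\[
\cN(X)=\big(0,\,h(y_T),\,(f,b,g,\sigma)(\cdot,\zeta_\cdot)\big),\qquad
\cT=I-\cN\circ\cG .
\]
System \eqref{sys} is the equation $X=\cG(\cN(X)+w^0)$. The substitutions $X=\cG w$ and
$w=\cN(X)+w^0$ match its solutions bijectively with those of $\cT w=w^0$. The maps $\cG$
and $\cN$ are Lipschitz uniformly in $s$. Hence well-posedness means that $\cT$ is
bijective and $\cT^{-1}$ is Lipschitz, uniformly in $s$.

For a split system, $\cT$ acts on each configuration separately. Tensoring with
$I_\LL$ affects neither invertibility nor norms, and it turns $\R^n\otimes E_j$ into
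$K^{\otimes j}\otimes\cX$. By \eqref{free}, the equation on a configuration with gaps
$\tau_j=t_{j+1}-t_j$ is the deterministic problem
\begin{equation}\label{bvp}
\left\{
\begin{aligned}
&\dot y=b_yy+b_YY+b^0,\qquad-\dot Y=f_yy+f_YY+f^0&&\text{on each }I_j,\\
&y(t_j+)=\sigma_zy(t_j-)+\sigma_ZY(t_j+)+\sigma^0_j,&&1\le j\le q,\\
&Y(t_j-)=g_zy(t_j-)+g_ZY(t_j+)+g^0_j,&&1\le j\le q,\\
&y(s)=x,\qquad Y(T)=Hy(T)+\xi .
\end{aligned}\right.
\end{equation}
On $I_j$ the pair $(y,Y)$ takes values in $K^{\otimes j}\otimes(\cX\oplus\cY)$. We also
allow $\tau_j=0$. The points then keep their order, and $I_j$ carries a single value of
$(y,Y)$. The squared norm of a solution is $\int(|y|^2+|Y|^2)$ plus the sum of
$|y|^2+|Y|^2$ over both endpoints of all the $I_j$.

\begin{lemma}\label{lem:fibre}
A split system is well posed on $[s_0,T]$ if and only if \eqref{bvp} is uniquely
solvable for all $q$, all $|\tau|\le T-s_0$ and all data, with
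$\|(y,Y)\|\le C\|w^0\|$ for a single constant $C$. If $\cT$ is only assumed to be
bounded below, uniformly in $s\in[s_0,T)$, this estimate still holds for all
solutions of \eqref{bvp}.
\end{lemma}

\begin{proof}
Let $\cT_\tau$ be the action of $\cT$ on one configuration. Identify $L^2(I_j)$ with
$L^2(0,1)$ by $v\mapsto\sqrt{\tau_j}\,v(t_j+\tau_j\,\cdot)$. By \eqref{free}, for each
$q$ the operator $\cT_\tau$ then acts on a fixed Hilbert space and is a polynomial in
$\sqrt{\tau_0},\dots,\sqrt{\tau_q}$. So it is norm continuous on the closed simplex. At
$\tau_j=0$ it is the operator of the degenerate problem, plus the identity on the
summands $L^2(0,1)$ belonging to $I_j$.

A direct integral of such a continuous family is bounded below by $\delta$ if and
only if every member is. Indeed, for the nontrivial direction one tests on a constant
vector supported near a given configuration. The same applies to the adjoints.
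Finally, an operator has an inverse of norm at most $1/\delta$ if and only if both it
and its adjoint are bounded below by $\delta$.
\end{proof}

Suppose that $\Pi_\tau$ is defined. Let $\Pi(\cdot)$ be the path that starts from
$\Pi(T)=H$, follows $\Psi$ backwards in time on each $I_j$, and satisfies
$\Pi(t_j-)=\Phi(\Pi(t_j+))$. Then $\Pi(s)=\Pi_\tau$. Put $p=Y-\Pi y$, and let the
subscripts $\pm$ denote values at $t_j\pm$. Substitution shows that \eqref{bvp} is
equivalent to $p(T)=\xi$, $y(s)=x$ and
\begin{align}
-\dot p&=(f_Y+\Pi b_Y)p+f^0+\Pi b^0,&
p_-&=\beta(\Pi_+)(p_++\Pi_+\sigma_j^0)+g^0_j,\label{peq}\\
\dot y&=(b_y+b_Y\Pi)y+b_Yp+b^0,&
y_+&=\alpha(\Pi_+)y_-+(I-\sigma_Z\Pi_+)^{-1}(\sigma_Zp_++\sigma^0_j).\label{yeq}
\end{align}
In particular \eqref{bvp} is then uniquely solvable: first find $p$, then $y$. By the
\emph{propagators} we mean the solution operators of \eqref{peq} with zero data, and
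of \eqref{yeq} with zero data and $p=0$.

We show that both sides of Theorem~\ref{thm:split} are equivalent to the following
condition. Note that $\Phi(\cR)\subset\cR$, because $\Phi(\Pi_\tau)=\Pi_{(0,\tau)}$.
\begin{itemize}
\item[(U)] All $\Pi_\tau$ with $|\tau|\le T-s_0$ are defined, the operators $P$ and
$(I-\sigma_ZP)^{-1}$ are bounded uniformly over $P\in\cR$, and
$\sup_{P\in\cR}(\|\alpha_r(P)\|+\|\beta_r(P)\|)\to0$.
\end{itemize}

\begin{lemma}\label{lem:nec}
If a split system is well posed on $[s_0,T]$, then \emph{(U)} holds.
\end{lemma}

\begin{proof}
Take $C\ge1$ as in Lemma~\ref{lem:fibre}. Let $\hat\Pi_\tau$ be the map
$x\mapsto Y(s)$ in \eqref{bvp} when all other data vanish, so that
$\|\hat\Pi_\tau\|\le C$. We prove by induction on $q$ that $\Pi_\tau$ is defined and
equals $\hat\Pi_\tau$.

First let $\tau_0=0$. If $q=0$, then $\hat\Pi_\tau=H$. If $q\ge1$, put
$P=\hat\Pi_{(\tau_1,\dots,\tau_q)}$ and let only $x$ and $\sigma_1^0$ be nonzero. To the
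right of $t_1$ the solution is determined by $v=y(t_1+)$, and $Y(t_1+)=Pv$. So
\eqref{bvp} is equivalent to
\begin{equation}\label{onestep}
(I-\sigma_ZP)v=\sigma_zx+\sigma_1^0 .
\end{equation}
It follows that $I-\sigma_ZP$ has an inverse of norm at most $C$, and that
$\hat\Pi_\tau=\Phi(P)$. Now increase $\tau_0$. As long as the Riccati flow exists,
\eqref{peq} gives $\hat\Pi_\tau=\Pi_\tau$. The bound $C$ therefore rules out
explosion, and the induction is complete. The two uniform bounds in (U) have been
obtained along the way.

Let $P=\Pi_\tau\in\cR$, and put $r$ zero gaps in front of $\tau$. Then
$\Pi(t_j+)=\Phi^{r-j}P$ for $1\le j\le r$. If $x$ is the only nonzero datum, then
$y(t_j+)=\alpha_j(\Phi^{r-j}P)x$ and $\sum_{j=1}^r|y(t_j+)|^2\le C^2|x|^2$. The term
$j=r$ shows that $\|\alpha_r(P)\|\le C$ for all $r$ and all $P\in\cR$. Since
$\alpha_r(P)x=\alpha_{r-j}(P)y(t_j+)$ for each $j$, we get
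\[
r|\alpha_r(P)x|^2\le C^2\sum_{j=1}^r|y(t_j+)|^2\le C^4|x|^2 .
\]

Next let $g^0_r=v\in K^{\otimes(r-1)}\otimes\cY$ be the only nonzero datum. Then
$p(t_{r-j}-)=\beta_j(\Phi P)v$ for $0\le j<r$. Since $p=Y-\Pi y$, there is a constant
$C_1$ with $\sum_{j<r}|\beta_j(\Phi P)v|^2\le C_1^2|v|^2$. So all $\beta_j$ are bounded
by $C_1$ on $\Phi(\cR)$. The identity
$\beta_{r-1}(\Phi P)=\beta_{r-1-j}(\Phi^{j+1}P)\beta_j(\Phi P)$ now gives
$r\|\beta_{r-1}(\Phi P)\|^2\le C_1^4$ in the same way. Finally,
$\beta_r(P)=\beta_{r-1}(\Phi P)\beta(P)$, and $\beta$ is bounded on $\cR$.
\end{proof}

\begin{lemma}\label{lem:suf}
Assume \emph{(U)}. There are $C$ and $\theta\in(0,1)$, independent of $\tau$, such that
both propagators have norm at most $C\theta^\ell$ across any stretch containing $\ell$
of the points $t_j$. The system is well posed on $[s_0,T]$.
\end{lemma}

\begin{proof}
Fix $r$ such that $\|\alpha_r\|,\|\beta_r\|\le\frac14$ on $\cR$. By (U) and the resolvent
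identity, $\Phi,\alpha,\beta$ are bounded and Lipschitz on $\cR$. The path $\Pi$ stays
in $\cR$ and moves with bounded speed between the points.

Consider a block of duration $\delta$ containing $r$ points, and let $P$ be the value
of $\Pi$ at its right end. Read from right to left, the values $\Pi(t_j+)$ in the block
differ from $P,\Phi P,\dots,\Phi^{r-1}P$ by $O(\delta)$. The propagators between
consecutive points are $I+O(\delta)$. So the propagators across the block are within
$C_r\delta$ of $\alpha_r(P)$ and $\beta_r(P)$, where $C_r\geq1$ does not depend on the
block. Their norms are at most $\frac12$ if $\delta\le1/(4C_r)$, and at most
$\frac14+C_rT$ in any case.

Cut a stretch into such blocks and one piece with fewer than $r$ points. At most
$4C_rT$ of the blocks have $\delta>1/(4C_r)$. This proves the first claim, with
$\theta=2^{-1/r}$.

For the second claim put
$a_j=|\sigma^0_j|+|g^0_{j+1}|+\int_{I_j}(|b^0|+|f^0|)$ for $0\le j\le q$, where
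$\sigma_0^0=x$ and $g^0_{q+1}=\xi$. Then $\sum_ja_j^2\le C\|w^0\|^2$. Variation of
constants in \eqref{peq} and \eqref{yeq} gives
\[
\sup_{I_j}|p|\le C\sum_{i\ge j}\theta^{i-j}a_i,\qquad
\sup_{I_j}|y|\le C\sum_{i\le j}\theta^{j-i}\big(a_i+\sup_{I_i}|p|\big).
\]
By Young's convolution inequality,
$\sum_j\sup_{I_j}(|y|^2+|Y|^2)\le C\|w^0\|^2$, with $C$ independent of $q$ and $\tau$.
Lemma~\ref{lem:fibre} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By Lemmas~\ref{lem:nec} and \ref{lem:suf}, well-posedness is equivalent to (U). If
$\overline\cR$ is a compact subset of $\cB$, then (U) follows from continuity and
Lemma~\ref{lem:basin}.

Conversely, assume (U). The uniform bound on $(I-\sigma_ZP)^{-1}$ shows that $\Phi$ is
defined on $\overline\cR$. By continuity $\Phi$ maps $\overline\cR$ into itself, and
the bounds in (U) hold there. By \eqref{diff}, the diameters of the decreasing sets
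$\Phi^r(\overline\cR)$ tend to zero. Hence all orbits in $\overline\cR$ converge to one
point of $\overline\cR$. This point is fixed, and it is stable by (U). So
$\overline\cR\subset\cB$.

It remains to prove that $\cR$ is totally bounded. For fixed $\ell$, the $\Pi_\tau$ with
$q\le\ell$ form a compact set, by continuity in $\tau$. If $q>\ell$, put
$\tau'=(\tau_0,\dots,\tau_\ell)$. Then $\Pi_\tau$ and $\Pi_{\tau'}$ are the images of some
$P\in\cR$ and of $H$ under the same map
$\Psi_{\tau_0}\circ\Phi\circ\dots\circ\Phi\circ\Psi_{\tau_\ell}$. The difference
$\Xi=\Pi-\Pi'$ of the two paths satisfies
\[
-\dot\Xi=(f_Y+\Pi b_Y)\Xi+\Xi(b_y+b_Y\Pi'),\qquad
\Xi_-=\beta(\Pi_+)\,\Xi_+\,\alpha(\Pi'_+).
\]
Thus $\Pi_\tau-\Pi_{\tau'}$ is $P-H$ multiplied on each side by a propagator across
$\ell$ points. By Lemma~\ref{lem:suf} its norm is at most $C\theta^{2\ell}$. Since
$\ell$ is arbitrary, $\cR$ is totally bounded.
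\end{proof}

The next lemma removes the lower-order terms on short intervals.

\begin{lemma}\label{lem:pert}
\emph{(a)} A system is locally well posed if and only if, for all $s$ close to $T$,
the map $\cT$ is bijective and $\cT^{-1}$ is Lipschitz for $\|\cdot\|_*$, uniformly
in $s$.

\emph{(b)} Let two systems be such that $\sigma-\sigma'$ and $g-g'$ do not depend on
$(z,Z)$, and $h-h'$ does not depend on $y$. Then $\cT-\cT'$ has Lipschitz constant
$O(\sqrt{T-s})$ for $\|\cdot\|_*$. If one system is locally well posed, so is the
other.
\end{lemma}

\begin{proof}
Let $T-s\le1$. Then $\|\cdot\|_*\le\|\cdot\|$, and \eqref{freeest} gives
\begin{equation}\label{gain}
\|\cN(\cG w_1)-\cN(\cG w_2)\|\le C\|w_1-w_2\|_* .
\end{equation}

(a) Put $v=\cT w_1-\cT w_2$. By \eqref{gain},
$\|w_1-w_2\|\le\|v\|+C\|w_1-w_2\|_*$. So a Lipschitz bound on $\cT^{-1}$ for
$\|\cdot\|_*$ implies one for $\|\cdot\|$. In the other direction,
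\[
\cT w_1-\cT(w_2+v)=\cN(\cG(w_2+v))-\cN(\cG w_2)
\]
has norm at most $C\|v\|_*$. A Lipschitz bound for $\|\cdot\|$ therefore gives
$\|w_1-w_2-v\|\le C'\|v\|_*$, and hence $\|w_1-w_2\|_*\le(1+C')\|v\|_*$.

(b) The drift entries of $\cT-\cT'$ gain the factor $\sqrt{T-s}$ from the definition of
$\|\cdot\|_*$. The noise entries depend only on $(y,Y)$ and gain it from
\eqref{freeest}. The remaining entries are constant. If the first system is locally
well posed, then for $s$ near $T$ the map $w\mapsto\cT^{-1}(w^0+(\cT-\cT')w)$ is a
$\frac12$-contraction for $\|\cdot\|_*$. Its fixed point is the unique solution of
$\cT'w=w^0$, and it is uniformly Lipschitz in $w^0$. Now use (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For a principal system $\Psi_u$ is the identity, so $\cR$ is the orbit of $H$. If
$H\in\cB$, this orbit together with its limit is a compact subset of $\cB$. By
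Theorem~\ref{thm:split}, a principal system is therefore well posed on any given
interval $[s_0,T]$ if and only if $H\in\cB$. With Lemma~\ref{lem:pert}(b), this proves
(i) and the first statement of (ii).

For the rest of (ii), suppose that the principal system is uniquely solvable on
$[0,T]$ for all data with $x=0$. Subtracting $\cG(x,0,\dots,0)$ from the unknown reduces
general data to this case. So $\cT$ is bijective on $\mathbb D_0$, and its inverse is
bounded by the open mapping theorem. As in the proof of Lemma~\ref{lem:fibre}, the
operators $\cT_\tau$ with $|\tau|=T$ are uniformly invertible. Now $\cT_\tau$ is block
triangular. One diagonal block is the identity on the entries $(f,b)$, the other
depends only on $q$, and the off-diagonal block is uniformly bounded. So the $\cT_\tau$
with $|\tau|\le T$ are uniformly invertible too. The system is therefore well posed,
and $H\in\cB$.

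To prove (iii), write $\zeta^0=(y^0,Y^0,z^0,Z^0)$. For $\kappa>0$ set $\bar z\equiv z^0$,
$\bar Z\equiv Z^0$ and
\[
\bar y_t=y^0+e^{-\kappa(T-t)}(x^0-y^0)+\int_t^Te^{-\kappa(u-t)}z^0\dB_u,\qquad
\bar Y_t=Y^0+\int_s^te^{-\kappa(t-u)}Z^0dM_u .
\]
These processes form $\cG\bar w$ for
$\bar w=(\bar y_s,\bar Y_T,\kappa(\bar Y-Y^0),\kappa(\bar y-y^0),0,0)$. We have
$\bar y_T=x^0$, and $\bar\zeta\to\zeta^0$ in $\cM^2$ as $\kappa\to\infty$. By
Lemma~\ref{lem:pert}(a), for $s$ near $T$ and $w\in\mathbb D_s$,
\[
\|w\|_*\le C\varepsilon^{-1}\|\cT(\bar w+\varepsilon w)-\cT\bar w\|_* .
\]
Let $\varepsilon\downarrow0$ and then $\kappa\to\infty$. Dominated convergence gives
$\|w\|_*\le C\|\cT_1w\|_*$, where $\cT_1$ belongs to the linear system whose
coefficients are the Jacobians at $\zeta^0$ and $H=Dh(x^0)$. Let $\cT_0$ belong to the
corresponding principal system. Lemma~\ref{lem:pert}(b) gives
$\|w\|_*\le2C\|\cT_0w\|_*$ for $s$ near $T$, and then \eqref{gain} gives
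$\|w\|\le C'\|\cT_0w\|$. By Lemma~\ref{lem:fibre}, all solutions of \eqref{bvp} for the
principal system obey a uniform estimate.

It now suffices to show that every $\Phi^q(H)$ is defined. For then \eqref{peq} and
\eqref{yeq} solve \eqref{bvp}, the principal system is locally well posed, and
$H\in\cB$. Suppose that $P=\Phi^q(H)=P_q\otimes I_\LL$ is defined, where $P_q$ is a
finite matrix. As in \eqref{onestep}, a nonzero vector in the kernel of $I-\sigma_ZP$
would give a nonzero solution of \eqref{bvp} with $q+1$ points and zero data. So
$I-\sigma_ZP_q$ is injective on $\R^n\otimes K\otimes L^{\otimes q}$. Since
$\sigma_ZP_q$ is compact, the Fredholm alternative shows that $I-\sigma_ZP_q$ is
invertible. Thus $\Phi^{q+1}(H)$ is defined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Taking $\psi$ and $\psi_T$ to be $\lambda$ times the identity, we see from
Theorem~\ref{thm:split} that (a) implies (b).

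Assume (b). On $\mathbb X_s=\mathbb D_s$ consider the self-adjoint operators
$\cN_0=\operatorname{diag}(0,H,S)$ and $\Lambda=\operatorname{diag}(0,\gamma,\Gamma)$. To
keep track of uniformity, we let all linear operators act on the Hilbert sum of the
spaces $\mathbb D_s$, $0\le s<T$. By Theorem~\ref{thm:split}, the operator
$I-(\cN_0+\lambda\Lambda^2)\cG$ is invertible on this sum for each $\lambda\in[-1,1]$.
Since $\cG$ is self-adjoint, so are
\[
\mathcal S=\cG(I-\cN_0\cG)^{-1}=(I-\cG\cN_0)^{-1}\cG\qquad\text{and}\qquad
\mathcal K=\Lambda\mathcal S\Lambda .
\]
We have
$I-(\cN_0+\lambda\Lambda^2)\cG=(I-\lambda\Lambda^2\mathcal S)(I-\cN_0\cG)$. So
$I-\lambda\Lambda^2\mathcal S$, and hence $I-\lambda\mathcal K$, is invertible for
$|\lambda|\le1$. One of the numbers $\pm\|\mathcal K\|$ belongs to the spectrum of
$\mathcal K$. Therefore $\|\mathcal K\|<1$.

For a system as in (a), $\cN(X)=\cN_0X+\Lambda\mathcal E(\Lambda X)$ with a
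$1$-Lipschitz map $\mathcal E$. For each $s$, the system is thus equivalent to
$X=\mathcal S(\Lambda\mathcal E(\Lambda X)+w^0)$. Through $v=\Lambda X$, its solutions
correspond bijectively to those of
\[
v=\mathcal K\mathcal E(v)+\Lambda\mathcal Sw^0 .
\]
The right side is a contraction in $v$, with constant at most $\|\mathcal K\|$ for
every $s$. This gives existence, uniqueness and the uniform Lipschitz estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:julia}]
Here $K=\R^D$ and $\R^2\otimes K=\CC^D$. Let $Q(c)=1-\sum_{i=1}^Dq_ic^i$ be the
denominator of $F$ in lowest terms, and write
\[
F(c)=F(0)+\frac{c\,(a_1+a_2c+\dots+a_Dc^{D-1})}{Q(c)} .
\]
Take $g_z=F(0)$, $g_Z=(a_1,\dots,a_D)$ and $\sigma_z=(1,0,\dots,0)^\top$. Let $\sigma_Z$
have first row $(q_1,\dots,q_D)$, ones on the subdiagonal, and zeros elsewhere. The
last $D-1$ rows of $I-c\sigma_Z$ annihilate exactly the multiples of
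$v(c)=(1,c,\dots,c^{D-1})^\top$, and $(I-c\sigma_Z)v(c)=Q(c)\sigma_z$. So $\Phi(c)$ is
defined if and only if $F(c)\ne\infty$, and then $\Phi(c)=F(c)$.

It remains to make $c_*$ stable. By \eqref{diff}, the column $\alpha=\alpha(c_*)$ and
the row $\beta=\beta(c_*)$ satisfy $\beta\alpha=F'(c_*)$. Both are nonzero, again by
\eqref{diff}, since $F$ is not constant. For $U\in GL_D(\CC)$, replace
$(\sigma_z,\sigma_Z,g_Z)$ by $(U\sigma_z,U\sigma_ZU^{-1},g_ZU^{-1})$. This leaves
$\Phi(c)$ unchanged for complex $c$ and replaces $(\alpha,\beta)$ by
$(U\alpha,\beta U^{-1})$. We may therefore measure $\alpha$ and $\beta$ in any
Hermitian inner product on $\CC^D$.

If $\beta\alpha\ne0$, choose one in which $\alpha\perp\ker\beta$ and
$|\alpha|=|F'(c_*)|^{1/2}$. Then $|\beta|=|F'(c_*)|^{1/2}$ as well. If
$\beta\alpha=0$, pick $e$ with $\beta e=1$, and choose one in which $e\perp\ker\beta$,
$|e|=2$ and $|\alpha|=\frac12$. Then $|\beta|=\frac12$. In both cases $|\alpha|<1$ and
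$|\beta|<1$, so $c_*$ is stable. By Lemma~\ref{lem:basin} it is the only stable fixed
point, and Theorem~\ref{thm:local}(ii) completes the proof.
\end{proof}

\end{document}
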